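# Capacity expansion against a rational market: Approximation thresholds for the competitor's reaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In trilevel capacity planning, a leader invests, a competitor reacts, and a market buys at minimum cost from the installed capacities. We fix the plan of the leader and ask how good a reaction can be computed in polynomial time. The classical answers rely on submodularity, which fails once capacities bind. Suppose that fixed costs and margins are nonnegative, that the market breaks ties by a fixed linear rule, and that in each period no unit margin of the competitor exceeds $\kappa$ times that of any of his expandable plants. If some plan earns revenue $R$ at fixed cost $K\le R$, a randomized algorithm reaches an expected profit of at least $(\sqrt R-\sqrt K)^2/\kappa-\varepsilon R$. Unless NP = RP, this is optimal for every ratio $K/R$ when $\kappa=1$, and for every $\kappa$ when $K=0$. If the competitor instead maximizes revenue by investing in at most $p$ plants, the approximation threshold in the multi-period model is exactly $1/(1+\kappa)$. With uniform margins it is $1/2$, even for one period, compared with $1-1/e$ in uncapacitated markets.

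*Keywords:* Multilevel programming, capacity expansion, competitive location, approximation algorithms.

## 1. Introduction

A producer that considers new capacity must anticipate what its rival will build and where the customers will buy. Florensa Campo et al. [11] model this situation in the industrial gas sector as a trilevel program. The *leader* (she) announces her expansions, the *competitor* (he) chooses his own, and the market solves a transportation problem. Both algorithms in [11] compute an optimal reaction of the competitor at every iteration. This subproblem contains maximum coverage and is therefore NP-hard. We study how much the competitor can earn if he has to find his reaction in polynomial time.

This article has three aims: to identify a property of the market that can replace diminishing returns, to turn it into an algorithm, and to establish when the resulting guarantees are optimal. The following subsections relate each aim to earlier work.

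### 1.1. Competitive capacity planning

The reaction of a follower who may open $p$ facilities is the medianoid, or maximum capture, problem [14, 19]. When facilities are uncapacitated and margins are uniform, captured demand is a coverage function. The greedy algorithm then attains the ratio $1-1/e$ [16], which is optimal unless P = NP [9]. Submodularity persists under random utility models [8], and it supplies cuts for the problem of the leader [17]. Unequal margins make even uncapacitated choice problems much harder [3].

In the rational market of [11, 12], customers compete for scarce capacity. A new plant can displace other plants of the same firm, and revenue is not submodular even with uniform margins. What remains is the substitution property used in Appendix A of [11]: enlarging one plant never increases the sales of another. We derive from it an inequality that compares the revenues of any two plans.

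### 1.2. Approximation of revenue minus cost

The approximability of a profit is naturally measured in terms of the revenue $R$ and the fixed cost $K$ of a reference plan. For monotone submodular revenue and additive costs, Feige et al. [10] obtain the optimal guarantee $R-K-K\ln(R/K)$; see also [6]. Their framework covers capacitated facilities when the firm itself assigns the customers. It does not apply when the market makes the assignment.

To our knowledge, no guarantee of this kind was known for a rational capacitated market. Table 1 summarizes our results, under the assumptions of Section 2. The parameter $\kappa\ge1$ measures the spread of the competitor's margins within a period.

| Problem | Uncapacitated, uniform margins | Capacitated, $\kappa=1$ | Capacitated, any $\kappa$ |
|---|---|---|---|
| Capture with $p$ plants | $1-1/e$ | $1/2$ | $1/(1+\kappa)$ |
| Profit | $R-K-K\ln(R/K)$ | $(\sqrt R-\sqrt K)^2$ | $(\sqrt R-\sqrt K)^2/\kappa$ |

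*Table 1: Polynomial-time guarantees, up to $\varepsilon$. The first column lists the known one-period results. The new entries are optimal unless NP = RP, except that for $\kappa>1$ the profit bound is proved optimal only when $K=0$. The lower bounds for $\kappa>1$ use many periods.*

### 1.3. Solution approaches

Our algorithm delegates the investments to fictitious managers, rewards each one for the sales of a single plant, and lets them learn. The analysis follows the pattern of Vetta's valid utility games [21] and their no-regret extension [5]. Those results assume a submodular objective, and we use substitution in its place. Shares that decrease as other elements are added have also served to bound correlation gaps [1].

The lower bounds follow the strategy of Feige [9], in which a gadget is attached to each vertex of a two-prover game. The main new gadget is a tree of congested links. In it, $\lambda$ units of uncoordinated supply sell only about $\lambda/(1+\lambda)$, for all $\lambda$ simultaneously.

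Section 2 states the model and Section 3 studies the market. Section 4 presents the algorithm, Section 5 constructs the hard instances, and Section 6 lists open questions.

## 2. Problem and model description

We use the two lower levels of the model in [11], with the plan of the leader fixed. The sets of periods, plants and customers are $T$, $I$ and $J$, and all data are rational. Given capacities $c$, the market solves in each period $t$ the problem

$$\min_{y\ge0}\Big\{\sum_{i,j}P_{t,i,j}\,y_{t,i,j}\;:\;\sum_i y_{t,i,j}=D_{t,j}\ \ \forall j,\quad \sum_j y_{t,i,j}\le c_{t,i}\ \ \forall i\Big\}.\tag{1}$$

As in [11], the initial capacities suffice to meet the demand.

The market breaks ties by a fixed sequence of linear objectives, ending with the individual variables so that the solution is unique. This covers ties resolved for the competitor (the *Sequentially Optimistic* model of [11]) and for the leader (the *Hierarchically Optimistic* model). It also covers ties resolved against the competitor, which determine the profit he must be granted in the *Strategically Optimistic* model. We write $s_{t,i}(c)=\sum_j y_{t,i,j}$ for the resulting sales.

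The competitor owns the plants in $I_{\mathcal C}$, and those in $I_X\subseteq I_{\mathcal C}$ are expandable. A *project* $a$ at a plant $i\in I_X$ specifies when the plant opens, if it is not already open. It also specifies a set of periods, none before the opening, in each of which capacity grows by $H_i$. Investments may be confined to prescribed periods.

The project has a capacity path $c^a_t$ and a cost $k(a)$. The cost adds up nonnegative opening, maintenance and expansion costs, leaving out the unavoidable maintenance of initially open plants. The *null project* changes nothing and costs nothing.

A *plan* $x$ has one project for each expandable plant, and $K(x)$ is their total cost. As in Appendix A of [11], customers pay for transportation, so plant $i$ earns a margin $m_{t,i}$ on each unit sold. We set $m_{t,i}=0$ outside $I_{\mathcal C}$. If $x$ yields capacities $c$, its revenue (net of variable costs) and its profit are

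$$R(x)=\sum_{t}\sum_{i}m_{t,i}\,s_{t,i}(c),\qquad NPV(x)=R(x)-K(x).\tag{2}$$

**Assumption 1.** *All margins are nonnegative, and those of expandable plants are positive.*

**Definition 1.** The *margin ratio* is
$$\kappa=\max_{t\in T}\ \frac{\max_{i\in I_{\mathcal C}}m_{t,i}}{\min_{i\in I_X}m_{t,i}}.$$
The *profit problem* is to maximize $NPV(x)$. The *capture problem* is to maximize $R(x)$ over plans with at most $p$ non-null projects.

The profit problem is the second-level problem of [11]. Discounting and other factors common to all plants do not affect $\kappa$.

## 3. Substitution in a rational market

We first show that the usual greedy argument does not apply.

**Example 1.** There is one period, all margins equal 1, and a customer demands $p\ge3$ units. The leader offers $p-2$ units at price 2 and an unlimited amount at price 4. The competitor can open $p$ small plants of capacity 1 and price 1, and one large plant of capacity 2 and price 3.

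The large plant sells 2 units. The first two small plants only displace it, whereas the third raises revenue to 3. Hence revenue is not submodular. Now add $p$ candidate plants, each able to capture only a private customer with demand $1/p$. The greedy algorithm takes the large plant and $p-1$ of these, and earns less than 3. The small plants together earn $p$.

In the rest of this section we fix a period and omit its index. The *residual demand* $d_i(c)$ is the amount that plant $i$ would sell if its own capacity were unlimited. It does not depend on $c_i$. The next property is classical [13], and we include a proof that accounts for tie-breaking.

**Proposition 1.** *If $c\le c'$, then $s_k(c')\le s_k(c)$ for every $k$ with $c_k=c'_k$, and $d_k(c')\le d_k(c)$ for every $k$. Moreover, $s_i(c)=\min\{c_i,d_i(c)\}$.*

*Proof.* For the first claim it suffices to enlarge one plant $i$. Let $y$ and $y'$ be the two assignments. Add a hub with an arc to each plant that carries its sales. Then $y'-y$ is a circulation, which we decompose into cycles that agree with it in sign on every arc.

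For each such cycle $z$, both $y+z$ and $y'-z$ lie between $y$ and $y'$ on every arc. If $z$ does not increase the sales of $i$, then $y+z$ is feasible for $c$ and $y'-z$ is feasible for $c'$. By uniqueness, both $z$ and $-z$ would have lexicographically positive cost, which is impossible. Thus every cycle increases the sales of $i$. It visits the hub only once, so it increases the sales of no other plant.

The second claim is the first with $c_k$ unlimited. For the third, if $c_i\ge d_i(c)$, the solution without the bound $c_i$ is feasible and hence optimal. If $c_i<d_i(c)$, the bound must be tight, since otherwise convexity would make the constrained solution optimal without it. □

We will repeatedly use the identity

$$\min\{\max\{b,b'\},d\}-\min\{b,d\}=(\min\{b',d\}-b)^+.\tag{3}$$

The following comparison replaces submodularity. Its last term counts the additional sales of each plant *without* subtracting what it takes from the other plants of the firm.

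**Proposition 2.** *Let $c$ and $c^*$ be the capacities of two plans. Then*

$$\sum_i m_is_i(c^*)\le\kappa\sum_i m_is_i(c)+\sum_{i\in I_X}m_i\big(\min\{c_i^*,d_i(c)\}-c_i\big)^+.\tag{4}$$

*Proof.* Let $\hat c=\max\{c,c^*\}$, $B=\{i:c_i>c_i^*\}\subseteq I_X$, and $\mu=\max_i m_i$. Passing from $c^*$ to $\hat c$ enlarges only the plants in $B$. By Prop. 1, no plant outside $B$ gains sales. Total demand is fixed, so the total loss outside $B$ equals the net gain of $B$. Therefore

$$\begin{aligned}\sum_i m_is_i(c^*)&\le\mu\sum_{i\in B}s_i(c^*)+\sum_{i\notin B}m_is_i(\hat c)+\mu\sum_{i\notin B}\big(s_i(c^*)-s_i(\hat c)\big)\\&=\mu\sum_{i\in B}s_i(\hat c)+\sum_{i\notin B}m_is_i(\hat c).\end{aligned}$$

Prop. 1 and Eqn. (3) give, for every plant,
$$s_i(\hat c)\le\min\{\hat c_i,d_i(c)\}=s_i(c)+(\min\{c_i^*,d_i(c)\}-c_i)^+.$$
The last term vanishes on $B$ and outside $I_X$. Since $\mu\le\kappa m_i$ on $B$, Eqn. (4) follows. □

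## 4. Algorithm: Competing project managers

**Theorem 1.** *Under the assumptions of Section 2, there are randomized algorithms, polynomial in the input size and $1/\varepsilon$, with the following guarantees.*

*(a) In the capture problem, the returned plan $x$ is feasible, and $\mathbb E\,R(x)\ge\big(\frac1{1+\kappa}-\varepsilon\big)R(x^*)$ for every feasible plan $x^*$.*

*(b) In the profit problem, for every plan $x^*$ with $K(x^*)\le R(x^*)$,*
$$\mathbb E\,NPV(x)\ge\frac{\big(\sqrt{R(x^*)}-\sqrt{K(x^*)}\big)^2}{\kappa}-\varepsilon R(x^*).$$

Fix a reference plan $x^*$ with projects $a_i^*$, revenue $R^*$ and cost $K^*$. The null plan is always a candidate for the output, so we may assume $R^*>0$. This number has polynomial encoding length. By trying polynomially many powers of two, we may therefore assume that we know $\bar R$ with $R^*\le\bar R\le2R^*$.

### 4.1. Proposals and credits

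Managers $g=1,\dots,G$ each propose a project $a_g$. We *merge* the proposals into a plan $x$ by giving each plant, in each period, the largest capacity proposed for it. A plant without proposals keeps its initial capacity.

The merged plan is feasible and satisfies $K(x)\le\sum_g k(a_g)$. Indeed, the plant can open when the earliest proposal opens it. The maximum of the capacity paths grows by at most one increment per period, and only in periods when some proposal expands.

Let $c$, $c^{-g}$ and $c^{<g}$ be the capacities obtained by merging all proposals, all except that of $g$, and those preceding $g$, respectively. The *credit* of manager $g$ for a project $a$ at plant $i$ is

$$\phi_g(a)=\sum_t\min\Big\{\bar R,\ m_{t,i}\big(\min\{c^a_t,d_{t,i}(c^{-g})\}-c^{<g}_{t,i}\big)^+\Big\}.\tag{5}$$

The function $\phi_g$ does not depend on $a_g$. Define $\Gamma(a)$ by the same formula with $c$ in place of both $c^{-g}$ and $c^{<g}$. Both functions vanish on null projects.

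**Proposition 3.** *For any proposals, $\phi_g(a)\ge\Gamma(a)$ for all $g$ and $a$, and*

$$\sum_g\phi_g(a_g)\le R(x),\qquad\sum_{i\in I_X}\Gamma(a_i^*)\ge R^*-\kappa R(x).\tag{6}$$

*Proof.* The first claim follows from $c^{-g}\le c$, $c^{<g}\le c$ and Prop. 1.

If $a_g$ is at plant $i$, then $c^{-g}$ and $c$ differ only at $i$, so $d_{t,i}(c^{-g})=d_{t,i}(c)$. By Eqn. (3), the untruncated credits in period $t$ of the managers who chose $i$ telescope. Their sum is at most $m_{t,i}\min\{c_{t,i},d_{t,i}(c)\}=m_{t,i}s_{t,i}(c)$. This proves the first inequality in Eqn. (6).

For the second, sum Eqn. (4) over the periods. Truncating its last terms at $\bar R$ preserves that inequality, because its left-hand side is at most $R^*\le\bar R$. □

Each manager has a menu of projects and a payoff $u_g(a)$, which will be either $\phi_g(a)$ or $\alpha\phi_g(a)-k(a)$. The algorithm repeats three steps and returns the best recorded plan.

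**Step 1:** Independently, each manager draws a project from his menu. Its probability is exponential in the total payoff it would have earned in earlier rounds.

**Step 2:** Merge the proposals, solve the market, and record the plan.

**Step 3:** Compute the residual demands $d_{t,i}(c^{-g})$ and update the payoffs of all projects.

We use the standard bound for exponential weights [7, Theorem 2.2]. Suppose there are $A$ actions, $n$ rounds, and payoffs in an interval of length $\Lambda$. With a suitable learning rate, and for every sequence of payoff vectors, the average mixed payoff is at least that of each fixed action minus $\Lambda\sqrt{\ln A/(2n)}$.

Here $A\le|I|(|T|+1)2^{|T|}$, and our menus will ensure $\Lambda\le2|T|\bar R$. Let $\bar{\mathbb E}$ denote expectation combined with averaging over the rounds. The function $u_g$ does not depend on the current draw of $g$. Hence a number of rounds polynomial in the input size and $1/\eta$ gives

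$$\bar{\mathbb E}\,u_g(a_g)\ge\bar{\mathbb E}\,u_g(a)-\eta\bar R\qquad\text{for every $g$ and every $a$ in his menu}.\tag{7}$$

The menus need not be enumerated. A project is a path in a layered graph whose nodes record the plant, the period, whether the plant is open, and the number of expansions so far. Payoffs are additive over arcs, so dynamic programming performs the sampling [20]. Polynomially many bits of precision suffice, with the error absorbed in $\varepsilon$.

### 4.2. Reaching the capture guarantee

*Proof of Theorem 1(a).* We may assume $p\le|I_X|$. Use $G=p$ managers, each with all projects on his menu and with payoff $u_g=\phi_g$. Every merged plan is feasible. Let $F=\bar{\mathbb E}R(x)$.

Average Eqn. (7) over the non-null projects of $x^*$, padded with null projects to a list of length $p$. Summing over the managers and applying Prop. 3 gives
$$F\ge\bar{\mathbb E}\sum_g\phi_g(a_g)\ge\bar{\mathbb E}\sum_i\Gamma(a_i^*)-p\eta\bar R\ge R^*-\kappa F-p\eta\bar R.$$
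Take $\eta=\varepsilon/(2p)$. The best recorded plan is at least as good as the average one, which proves the claim. □

### 4.3. Reaching the profit guarantee

For the profit problem, a manager pays the full cost of his project but receives only a commission $\alpha\in(0,1]$ on his credit.

*Proof of Theorem 1(b).* Assign $M=\lceil1/\alpha\rceil$ managers to each expandable plant, with payoff $u_g(a)=\alpha\phi_g(a)-k(a)$. Their menu consists of the projects at that plant that cost at most $\bar R$ in every period. It contains the null project, and it contains $a_i^*$ because $K^*\le R^*\le\bar R$. Put
$$F=\bar{\mathbb E}R(x),\qquad W=\bar{\mathbb E}\sum_g u_g(a_g),\qquad\theta=\frac{1-\alpha}{\alpha\kappa M}\in[0,1].$$

For a manager at plant $i$, combine Eqn. (7) for $a_i^*$, with weight $\theta$, and for the null project, with weight $1-\theta$. Summing and using Prop. 3,
$$\begin{aligned}W&\ge\theta M\big(\alpha(R^*-\kappa F)-K^*\big)-G\eta\bar R\\&=\frac{1-\alpha}{\kappa}\Big(R^*-\frac{K^*}\alpha\Big)-(1-\alpha)F-G\eta\bar R.\end{aligned}$$

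The credits total at most $R(x)$, and the proposals cost at least $K(x)$. Hence $\bar{\mathbb E}\,NPV(x)\ge(1-\alpha)F+W$, and

$$\bar{\mathbb E}\,NPV(x)\ge\frac{1-\alpha}{\kappa}\Big(R^*-\frac{K^*}{\alpha}\Big)-G\eta\bar R.\tag{8}$$

Take $\eta=\varepsilon/(4G)$, and run the algorithm for every $\alpha\in(0,1]$ that is a multiple of $1/\lceil2/\varepsilon\rceil$. One of these satisfies $\alpha^*\le\alpha\le\alpha^*+\varepsilon/2$, where $\alpha^*=\sqrt{K^*/R^*}$. For this value,
$$(1-\alpha)(R^*-K^*/\alpha)\ge(1-\alpha)(1-\alpha^*)R^*\ge(1-\alpha^*)^2R^*-\varepsilon R^*/2.$$
Since $(1-\alpha^*)^2R^*=(\sqrt{R^*}-\sqrt{K^*})^2$, Eqn. (8) proves the claim. □

## 5. Hard capacity planning instances

We construct two families of instances, one with uniform margins and one with unequal margins. Both are easiest to describe as flow networks.

### 5.1. From networks to markets

Consider an acyclic network with several sources, one sink, finite arc capacities, and integer arc costs $w_e$ of either sign. Sources have no incoming arcs and the sink has no outgoing arcs. Given a set of open sources, an *optimal flow* is a minimum-cost flow, of any value, from those sources to the sink. The next result adapts the classical transformation that removes arc capacities [2].

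**Proposition 4.** *From such a network one can construct in polynomial time a one-period market whose expandable plants are the sources. For every set of open sources and every optimal assignment, the sales of these plants are their outflows in an optimal flow.*

*Proof.* Each node becomes a plant. An internal node has a fixed capacity equal to the total capacity of its incoming arcs. The sink has a capacity above the total demand. A source starts with no capacity, and one expansion gives it more than the total demand.

Each arc $e=(i,i')$ becomes a customer whose demand is the capacity of $e$. Let $Q=1+\sum_e|w_e|$. Put $\rho_i=Q$ at the sources and the sink, and $\rho_i=0$ elsewhere. The customer can buy from $i'$ at price $\rho_{i'}$ or from $i$ at price $\rho_i+w_e$.

Buying everything from the heads of the arcs is feasible. All other plant-customer pairs can therefore be given a price, of polynomial encoding length, so high that no optimal assignment uses them. Adding a constant makes all prices positive without affecting the market.

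Let $f_e$ be the amount bought from the tail of $e$. The capacity constraint of an internal node says that its outflow is at most its inflow. Up to a constant, the market pays
$$\sum_e w_ef_e+Q\cdot(\text{total excess of inflow over outflow at internal nodes}).$$
An excess can be reduced along a flow-carrying path from a source, which saves at least $Q-\sum_e|w_e|>0$ per unit. Thus the optimal assignments are exactly the optimal flows. □

The sink belongs to the leader. The internal plants may also belong to her, in which case the competitor has no initial capacity. Alternatively, they may be non-expandable plants of the competitor with zero margin. The leader then has a single plant, so the uniform-pricing assumption of [11] holds. This choice affects neither revenue nor $\kappa$.

We use two building blocks.

- A *port* is a node with one outgoing arc, which has a given capacity and a cost equal to minus a given *reward*. It is fed by specified sources through arcs of zero cost and the same capacity. It is *active* if one of these sources is open.
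- A *link* consists of two parallel arcs. One has zero cost and a given *free capacity*. The other charges a *toll* per unit and has more capacity than all ports together.

### 5.2. Label Cover

A Label Cover instance is a biregular bipartite multigraph $(V,U,E)$ with alphabets $\Sigma_V$ and $\Sigma$, and a map $\pi_e:\Sigma_V\to\Sigma$ for each edge. A labeling $\psi$ satisfies the edge $e=(v,u)$ if $\pi_e(\psi(v))=\psi(u)$. The *value* is the largest fraction of edges that can be satisfied.

For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ [4, 18, 9]. Appendix A shows that we may also assume

$$\mathbb E_u\big|\bar f(u)-\mathbb E_v f(v)\big|\le\delta\qquad\text{for all }f:V\to[0,1].\tag{9}$$

Here vertices are drawn uniformly, and $\bar f(u)$ is the average of $f$ over the edges at $u$.

In both reductions the sources are the pairs $(v,\tau)\in V\times\Sigma_V$. We set $p=|V|$ and write $\Delta$ for the degree in $U$. A set $S$ of open sources gives each $v$ a list $S_v=\{\tau:(v,\tau)\in S\}$. For a threshold $\ell\ge1$, call $v$ and its edges *light* if $|S_v|\le\ell$, and *heavy* otherwise.

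For $\sigma\in\Sigma$, let $q^u_\sigma$ be the fraction of edges $e=(v,u)$ at $u$ with $\sigma\in\pi_e(S_v)$. Let $\tilde q^u_\sigma$ be the fraction of edges at $u$ that have this property and are light.

**Proposition 5.** *Suppose the value is at most $\delta$ and $|S|=\lambda p$. Then $\mathbb E_u\|q^u\|_1\le\lambda$, at most a fraction $\lambda/\ell$ of the edges are heavy, and*
$$\mathbb E_u\|\tilde q^u\|_\infty\le\ell\delta,\qquad\mathbb E_u\|q^u\|_\infty\le\ell\delta+\lambda/\ell.$$

*Proof.* The first two claims follow from biregularity and Markov's inequality. Label each $u$ by a largest coordinate of $\tilde q^u$, and each $v$ with a nonempty list by a uniform element of that list. In expectation this satisfies at least a fraction $\mathbb E_u\|\tilde q^u\|_\infty/\ell$ of the edges, which proves the third claim. Adding the heavy edges gives the fourth. □

### 5.3. Instance 1: Uniform margins

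Let $b=|\Sigma|$ and fix a depth $n$. For each $u\in U$, build a tree whose nodes at depth $h=0,\dots,n$ are the strings in $\Sigma^h$. A node at depth $h$ has a link to its parent, or to the sink if $h=0$, with

$$\text{free capacity }\ b^{-h}(1-h/n),\qquad\text{toll }\ 2^{n-h+1}.\tag{10}$$

For each leaf $\omega$, each $h\in\{1,\dots,n\}$ and each edge $e=(v,u)$, attach to $\omega$ a port of *type* $h$. It is fed by the sources $(v,\tau)$ with $\pi_e(\tau)=\omega_h$, and it has

$$\text{capacity }\ \frac{b^{1-n}}{n\Delta},\qquad\text{reward }\ 2^{n-h+2}-1.\tag{11}$$

The active ports of type $h$ at $\omega$ thus have total capacity $b^{1-n}q^u_{\omega_h}/n$. Their reward exceeds the sum of the tolls at depths $h,\dots,n$, but it is smaller than the toll at depth $h-1$. The trees do not interact, because open sources have unlimited supply.

**Proposition 6.** *Let $\Phi$ be the flow through the tree of $u$ in any optimal flow. Write $q=q^u$ and $\lambda_u=\|q\|_1$. If $q$ is the indicator vector of one label, then $\Phi\ge1-n/b$. In all cases $\Phi\le1$ and*

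$$\Phi\le\frac{\lambda_u}{1+\lambda_u}+\frac1n+\sqrt{\frac bn\,\|q\|_\infty}.\tag{12}$$

*Proof.* Suppose first that $q$ is the indicator of $\sigma$. Consider a node at depth $h<n$ whose string avoids $\sigma$. Below it, types $1,\dots,h$ are inactive, and each later type has active capacity $b^{-h}/n$. The total is exactly the free capacity of the node.

Now take an active port of type $h$ at a leaf where $\sigma$ first occurs in position $h$. If the port were not saturated, all its ancestors at depths below $h$ would have unused free capacity. Additional flow would then pay at most the tolls at depths $h,\dots,n$, and would lower the cost. Hence all these ports are saturated, and
$$\Phi\ge\frac1n\sum_{h=1}^n(1-1/b)^{h-1}\ge1-n/b.$$

For the upper bounds, call a node *uncongested* if its link carries at most its free capacity. If a port of type $h$ carries flow, its ancestor at depth $h-1$ is uncongested. Otherwise, removing some of that flow would save more in tolls than it loses in reward.

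Fix $k\in\{0,\dots,n\}$. Among the uncongested nodes of depth at least $k$, select those that have no proper ancestor of the same kind. Their subtrees are disjoint. By Eqn. (10), each selected node carries at most $b^{-n}(1-k/n)$ times the number of its leaves.

A leaf $\omega$ outside these subtrees receives no flow of types above $k$. Its flow is therefore at most $b^{-n}X(\omega)$, where
$$X(\omega)=\frac bn\sum_{h=1}^k q_{\omega_h}.$$
Consequently, for a uniformly random leaf,

$$\Phi\le\mathbb E\max\{1-k/n,\,X\}\le\max\{1-k/n,\,\mathbb EX\}+\sqrt{\operatorname{Var}X}.\tag{13}$$

The choice $k=0$ gives $\Phi\le1$. For $k=\lfloor n/(1+\lambda_u)\rfloor$, both $1-k/n$ and $\mathbb EX=k\lambda_u/n$ are at most $\lambda_u/(1+\lambda_u)+1/n$. The letters of $\omega$ are independent and $k\lambda_u\le n$, so
$$\operatorname{Var}X\le\frac{kb}{n^2}\sum_\sigma q_\sigma^2\le\frac{k\lambda_u}{n}\cdot\frac bn\|q\|_\infty\le\frac bn\|q\|_\infty.$$
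Eqn. (12) follows. □

**Proposition 7.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following cases, for one-period instances with $\kappa=1$ in which revenue never exceeds 1:*

- *(Yes) Some $p$ plants earn at least $1-\varepsilon$.*
- *(No) For every $\lambda\ge0$, every set of $\lambda p$ plants earns at most $\lambda/(1+\lambda)+\varepsilon$.*

*Proof.* Choose an integer $N\ge2/\varepsilon$, and set $\ell=2N^4$ and $\delta=1/(4N^7)$. Pad $\Sigma$ with unused labels so that $b=Nn$ for an integer $n\ge N$. Both $b$ and $n$ are constants, so the network has polynomial size. Apply Prop. 4 and give every source the margin $1/|U|$. Revenue is then the average of $\Phi$ over the trees.

If a labeling $\psi$ satisfies all edges, open the plants $(v,\psi(v))$. Each $q^u$ is the indicator of $\psi(u)$, so revenue is at least $1-1/N$.

Suppose the value is at most $\delta$. For $\lambda\le N$, Prop. 5 gives $\mathbb E_u\|q^u\|_\infty\le N^{-3}$ and $\mathbb E_u\lambda_u\le\lambda$. Averaging Eqn. (12) and using concavity bounds the revenue by $\lambda/(1+\lambda)+2/N$. For $\lambda>N$, the bound $\Phi\le1$ suffices. □

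### 5.4. Instance 2: Unequal margins

**Proposition 8.** *Fix a rational $\kappa\ge1$, a value $\beta\in\{0,1\}$, and $\varepsilon>0$. It is NP-hard to distinguish the following cases, for multi-period instances with margin ratio at most $\kappa$, revenue bounded by a constant, and investments confined to the first period:*

- *(Yes) Some $p$ plants earn at least $1+\beta/\kappa-\varepsilon$.*
- *(No) Every set $S$ of plants with $\beta|S|\le p$ earns at most $1/\kappa+\varepsilon$.*

*Proof.* Fix a large integer $N$. Create one period for each $u\in U$ and each function $\Sigma\to\{1,\dots,N\}$, and let $Z$ be the preimage of 1. In a uniformly random period, $Z$ contains each label independently with probability $1/N$.

In that period, plant $(v,\tau)$ is *low* if $\pi_e(\tau)\in Z$ for some edge $e=(v,u)$, and *high* otherwise. Low plants have margin $1/\kappa$ and high plants have margin 1. All margins are then divided by $|T|$, so that revenue is an average over periods.

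The network of the period has a hub, whose link to the sink has free capacity 1 and toll 3. Each edge $e=(v,u)$ contributes the following ports to the hub.

| Port | Fed by $(v,\tau)$ when | Capacity | Reward |
|---|---|---|---|
| A | $\pi_e(\tau)\in Z$ | $\beta N/\Delta$ | 4 |
| B | $\pi_e(\tau)\in Z$ | $N^2/\Delta$ | 2 |
| C | $(v,\tau)$ is high | $1/\Delta$ | 1 |

Apply Prop. 4 once per period, with common sources and a common sink. Customers have no demand outside their own period, and internal plants of other periods are prohibitively expensive.

Let $X$ be $N$ times the fraction of edges at $u$ with $\pi_e(S_v)\cap Z\ne\emptyset$. The active A-ports have total capacity $\beta X$, and the active B-ports have total capacity $NX$. Comparing rewards with the toll gives three properties of every optimal flow:

- The active A-ports are saturated.
- The total flow is at most $\max\{1,\beta X\}\le N$.
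- The C-ports carry flow only if the active B-ports are saturated and the total flow is at most 1. This requires $X<1/N$.

If $\psi$ satisfies all edges, open the plants $(v,\psi(v))$. When $\psi(u)\notin Z$, one unit is sold at the high margin. When $\psi(u)\in Z$, at least $\beta N$ units are sold at the low margin. Revenue is therefore at least $1-1/N+\beta/\kappa$.

Now suppose the value is at most $\delta$. Only C-ports carry high-margin sales, so revenue is at most

$$\frac1\kappa\Big(1+\mathbb E(\beta X-1)^+\Big)+\mathbb E(\text{flow through C-ports}).\tag{14}$$

To bound the last term, keep one label from each nonempty list, and let $r^u$ be the vector $q^u$ for these shortened lists. The flow through the C-ports is at most $\|r^u\|_1\le1$. Prop. 5 with $\ell=1$ gives $\mathbb E_u\|r^u\|_\infty\le\delta$.

Moreover, $X\ge N\sum_{\sigma\in Z}r^u_\sigma$. Given $u$, this lower bound has mean $\|r^u\|_1$ and variance at most $N\|r^u\|_\infty$. If $\|r^u\|_1>2/N$, Chebyshev's inequality gives $\Pr(X<1/N)\le N^3\|r^u\|_\infty$. The last term of Eqn. (14) is thus at most $2/N+N^3\delta$. This settles the case $\beta=0$.

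For $\beta=1$ we have $|S|\le p$. By Prop. 5, heavy edges contribute at most $N/\ell$ to $\mathbb EX$. Light edges contribute at most $N\sum_{\sigma\in Z}\tilde q^u_\sigma$ to $X$. Given $u$, this sum has variance at most $N\ell\|\tilde q^u\|_\infty$ and mean at most $\bar f(u)$, where $f(v)=|S_v|$ on light vertices and $f(v)=0$ elsewhere.

We have $\mathbb E_vf\le1$. Applying Eqn. (9) to $f/\ell$, together with Prop. 5, yields
$$\mathbb E(X-1)^+\le N/\ell+\ell\sqrt{N\delta}+\ell\delta.$$
Choosing first $N$, then $\ell$, and finally $\delta$ makes the total error smaller than $\varepsilon$. □

### 5.5. Optimality of the guarantees

**Theorem 2.** *Unless NP = RP, no randomized polynomial-time algorithm achieves any of the following in expectation, for any fixed $\eta>0$.*

*(a) For a fixed rational $\kappa\ge1$, a fraction $1/(1+\kappa)+\eta$ of the optimum in all capture problems with margin ratio at most $\kappa$. For $\kappa=1$, one period suffices.*

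*(b) For a fixed $\gamma\in(0,1)$, in all one-period profit problems with $\kappa=1$, a profit of $\big((1-\sqrt\gamma)^2+\eta\big)R(x^*)$ for every plan $x^*$ with $K(x^*)\le\gamma R(x^*)$.*

*(c) For a fixed rational $\kappa>1$, a fraction $1/\kappa+\eta$ of the optimum in all multi-period profit problems with margin ratio at most $\kappa$ and no fixed costs.*

*These statements hold for every tie-breaking rule of the market. Deterministic algorithms with these guarantees would imply P = NP.*

*Proof.* Part (a) follows from Prop. 8 with $\beta=1$, and its one-period version follows from Prop. 7 with $\lambda\le1$. Part (c) follows from Prop. 8 with $\beta=0$.

For (b), take the instances of Prop. 7 and charge $\gamma'/p$ for opening each plant. Here $\gamma'$ is a rational number between $(1-2\varepsilon)\gamma$ and $(1-\varepsilon)\gamma$. In the Yes case, some plan has $R\ge1-\varepsilon$ and $K=\gamma'\le\gamma R$. In the No case, every profit is at most
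$$\max_{\lambda\ge0}\Big\{\frac{\lambda}{1+\lambda}-\gamma'\lambda\Big\}+\varepsilon=(1-\sqrt{\gamma'})^2+\varepsilon.$$
For small $\varepsilon$, the supposed guarantee in the Yes case exceeds this bound by at least $\eta/2$.

In all three parts the objective is bounded above by a constant and can be evaluated in polynomial time. A constant gap in expectation therefore gives a test with one-sided error and constant success probability. All the estimates hold for every optimal flow, so tie-breaking plays no role. □

## 6. Conclusions and future work

Binding capacities change the approximability of the competitor's reaction. With uniform margins, the capture threshold falls from $1-1/e$ to $1/2$, and the optimal profit guarantee falls from $R-K-K\ln(R/K)$ to $(\sqrt R-\sqrt K)^2$. As $K/R$ approaches 1, the second expression is asymptotically half of the first. With unequal margins over many periods, the capture threshold is $1/(1+\kappa)$.

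Any plan of the competitor generates a valid cut in the column-and-constraint generation method of [11]. Our algorithm can therefore supply such cuts, although we have not tested it computationally and claim no guarantee for the leader's objective.

We have not determined the profit threshold when $\kappa>1$ and $K>0$, nor the thresholds for a single period with unequal margins. It is also open whether a deterministic algorithm attains the guarantees of Theorem 1.

## Appendix A. Proof of Eqn. (9)

We use a product construction in the spirit of fortification [15]. Let $n=\lceil\delta^{-2}\rceil$. Replace $V$ by $V^n$ and $\Sigma_V$ by $\Sigma_V^n$. Join $(v_1,\dots,v_n)$ to $u$ once for each position $h$ and each original edge $(v_h,u)$, and let this edge test the $h$-th label. The new graph is biregular and has polynomial size.

**Step 1.** *The value is unchanged.*

An original labeling extends coordinatewise and satisfies the same fraction of edges. Conversely, suppose the tuples are labeled. For each $v$, choose a random position $h$ and a random tuple with $v_h=v$, and give $v$ the $h$-th label of that tuple. In expectation, this satisfies the same fraction of edges as the labeling of the tuples.

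**Step 2.** *The new instance satisfies Eqn. (9).*

For $f:V^n\to[0,1]$, put $f_h(v)=\mathbb E[f\mid v_h=v]-\mathbb Ef$. The functions $f_h(v_h)$ are mutually orthogonal projections of $f-\mathbb Ef$, so $\sum_h\mathbb Ef_h^2\le\operatorname{Var}f\le1$.

The difference $\bar f(u)-\mathbb Ef$ is the average of $f_h(v)$ over all positions $h$ and all original edges $(v,u)$. Jensen's inequality and biregularity give $\mathbb E_u(\bar f(u)-\mathbb Ef)^2\le1/n\le\delta^2$, and Eqn. (9) follows. □
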